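\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BM}{{\mathbb M}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
\newcommand{\De}{\Delta}
\newcommand{\Ga}{\Gamma}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\tmu}{\widetilde\mu}
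\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Which uncertainty algebras close the gap?]{Structured singular value
versus diagonal scaling: which uncertainty algebras close the gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structured singular value $\mu$ can be smaller than its diagonal scaling
bound $\hmu$, yet the two agree for a constant plant once the uncertain
parameters range over all operators on $\ell^2$. We ask which algebras of
parameters close the gap. Let the plant and the uncertainty both have entries
in a unital $C^*$-algebra $\cA$, with scalings from the commutant. For each
finite block structure with finite multiplicities we determine the algebras
for which $\mu=\hmu$ for all plants. Depending on the structure, they are all
algebras, those whose largest postliminal ideal is commutative, or the
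antiliminal ones. For example, for systems invariant under a finitely generated
group, scaling is exact for all such structures precisely when the group is not
virtually abelian. If the plant may also involve the commutant, a finer
invariant appears. A ${\rm II}_1$ factor $\cA$ with separable predual, acting
on $L^2(\cA)$, satisfies $\mu=\hmu$ for all plants in $C^*(\cA,\cA')$ if and
only if it is McDuff. Both results rest on an approximate Douglas lemma, which
also shows that after infinite ampliation the equality needs no finiteness
assumption on the structure.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $M$ be a bounded Hilbert space operator (the \emph{plant}) and let $\bDe$
be a linear space of operators acting in the opposite direction (the
\emph{uncertainty structure}). Doyle's structured singular value \cite{Doyle}
can be written as
\begin{equation}\label{mu}
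\mu(M)=\sup\{r(\De M)\colon \De\in\bDe,\ \|\De\|\le1\},
\end{equation}
where $r$ is the spectral radius. Its reciprocal is the stability margin of the
feedback loop formed by $M$ and $\De$. If $X,Y$ are invertible and
$\De X=Y\De$ for all $\De\in\bDe$, then $\mu(M)\le\|XMY^{-1}\|$. The infimum of
these norms is the \emph{diagonal scaling bound} $\hmu(M)$, and testing whether
$\hmu(M)<1$ is a convex problem. For matrices, with $s$ repeated scalar blocks
and $f$ full blocks, one has $\mu=\hmu$ identically just when $2s+f\le3$
\cite{PD}.

The gap disappears when the scalar parameters in $\De$ are replaced by
arbitrary operators on $\ell^2$ and $M$ by $I_{\ell^2}\otimes M$. This goes
back to Megretski--Treil \cite{MT}, Shamma \cite{Shamma} and Paganini
\cite{Paganini}. Ball, Groenewald and ter Horst \cite{BGtH} proved it for any
finite family of rectangular blocks with finite multiplicities, and for all
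shift-invariant plants. They also define $\mu$ and $\hmu$ when the entries of
the blocks come from arbitrary $C^*$-algebras. Their analysis, however, has two
restrictions.
\begin{itemize}
\item[(R1)] The parameters range over the scalars or over a full operator
algebra $\cL(\cK)$.
\item[(R2)] The number of blocks and their multiplicities are finite. It is
argued in \cite[Remark 4.5]{BGtH} that this is unavoidable.
\end{itemize}
Restriction (R1) suggests the question studied here: \emph{which property of
the algebra of parameters makes scaling exact?}

We first let the plant and the uncertainty have entries in the same unital
$C^*$-algebra $\cA$. This is the natural setting when the perturbations share a
symmetry with the plant, such as invariance under a group or quasi-periodicity.
For finitely many finite blocks of finite multiplicity, the answer depends only
on the largest postliminal (that is, type I) ideal $\cI(\cA)$. Theorem
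\ref{T:main} says that $\mu=\hmu$ for all plants over $\cA$
\begin{itemize}
\item for every $\cA$, if there are at most three blocks and none is repeated;
\item exactly when $\cI(\cA)$ is commutative, if there is one repeated scalar
block and at most one further block, which is not repeated;
\item exactly when $\cI(\cA)=0$, for every other structure.
\end{itemize}
For $\cA=\BC$ this is the condition $2s+f\le3$. At the other extreme, scaling
is exact for all these structures when plant and uncertainty are invariant
under a finitely generated group that is not virtually abelian (Corollary
\ref{C:group}). Thus the perturbations need not break the symmetry of the
plant, as time-varying ones do.

We next allow the plant to involve the commutant $\cA'$ as well. For a
${\rm II}_1$ factor $\cA$ with separable predual, acting on $L^2(\cA)$, Theorem
\ref{T:McDuff} says that
\begin{equation}\label{McDuffformula}
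\sup_{x\in\cA,\ \|x\|\le1}r(xM)=\inf_{\Ga\in\cA'\text{ invertible}}
\|\Ga M\Ga^{-1}\|\qquad\text{for all }M\in C^*(\cA,\cA')
\end{equation}
if and only if $\cA$ is \emph{McDuff} \cite{McDuff}. This means that
$\cA\cong\cA\,\overline\otimes\,\mathcal R$, where $\mathcal R$ is the
hyperfinite ${\rm II}_1$ factor.

Both proofs require infinite-dimensional algebras of scalings, so we begin by
removing (R2). Theorem \ref{T:ampl} shows that after infinite ampliation
$\mu=\hmu$ for arbitrary families of blocks, multiplicities, coefficient
$C^*$-algebras and plants.

Theorem \ref{T:ampl} has several predecessors. For finite-dimensional
$C^*$-algebras of matrices it is due to Bercovici, Foias and Tannenbaum
\cite{BFT90}. Infinite-dimensional versions appear in \cite{BFKT,BFT96}; see
also \cite{FM}. To our knowledge these impose conditions on the scaling algebra
or on the plant. More recently, Shalit and Shamovich \cite{SS} characterized
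joint similarity of an operator tuple into an operator space ball by a spectral
radius, and Scherer, Shalit and Shamovich \cite{SSS} related that radius to
invertibility of a linear pencil. Together these results come close to Theorem
\ref{T:ampl} for finitely many scalar parameters of infinite multiplicity.

Our main results concern the problem without ampliation, over a general
algebra. Here the closest work is on elementary operators
$x\mapsto\sum a_ixb_i$. Archbold, Mathieu and Somerset \cite{AMS} proved that
the norm and the completely bounded norm agree for all such operators exactly
when $\cI(\cA)$ is commutative. In the present language this concerns
off-diagonal plants for one repeated scalar block and one full block. We take
from that theory the idea of comparing pure states with factorial states.
Spectral radii, unlike norms, do not survive approximation, and Lemma
\ref{L:uniform} deals with this difficulty. The necessity of the McDuff
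property uses a theorem of Marrakchi \cite{Mar}.

Section \ref{S:prelim} collects facts on $C^*$-algebras and proves the
approximate Douglas lemma. Section \ref{S:graph} sets up the structures and
states the results. The three theorems are proved in Sections \ref{S:ampl},
\ref{S:main} and \ref{S:McDuff}.

\section{Preliminaries on $C^*$-algebras}\label{S:prelim}

The $C^*$-algebras denoted by $\cA$ and $\cB$ are unital, and ideals are closed
and two-sided. We write $\BM_k$ for the $k\times k$ matrices. A representation
$\pi$ of $\cA$ on $\cK_\pi$ is applied to matrices entrywise. Every irreducible
representation of $\BM_k(\cA)$ arises in this way from one of $\cA$.

Let $\cP(\cB)$ be the set of pure states of $\cB$. Let $\cF(\cB)$ be the set of
finite convex combinations of vector states of a single irreducible
representation; these states are factorial. Closures of sets of states are
weak-$*$ closures. We use the following facts, the first three of which can be
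found in \cite{Dix,Ped}.

\begin{itemize}
\item[(F1)] If $b\in\cB\subset\cL(\cH)$, then $\inf_{\|h\|=1}\|bh\|$ is the
minimum of $\|\pi(b)h\|$ over irreducible $\pi$ and unit vectors
$h\in\cK_\pi$. In particular, each boundary point of the spectrum of $b$ is an
eigenvalue of $\pi(b)$ for some irreducible $\pi$.

\item[(F2)] (Kadison transitivity.) If $\pi$ is irreducible,
$F\subset\cK_\pi$ is finite-dimensional, $T\in\cL(\cK_\pi)$ and $\eta>0$, then
$\pi(b)|_F=T|_F$ for some $b$ with $\|b\|\le\|T\|+\eta$. By taking corners, the
same holds for rectangular matrices.

\item[(F3)] The algebra $\cA$ has a largest postliminal ideal $\cI(\cA)$, and
is called \emph{antiliminal} if $\cI(\cA)=0$. The quotient $\cA/\cI(\cA)$ and
all matrix algebras over it are antiliminal. Every nonzero postliminal ideal
contains a positive $a$ of norm one such that
$\operatorname{rank}\pi(a)\le1$ for all irreducible $\pi$. Conversely, every
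such $a$ lies in $\cI(\cA)$.

\item[(F4)] If $\cB$ is antiliminal, every factorial state is a limit of pure
states \cite{BA}. Thus $\cF(\cB)\subset\overline{\cP(\cB)}$.

\item[(F5)] An ideal $\cJ$ is \emph{primal} if any finitely many ideals, none
contained in $\cJ$, have nonzero intersection. A state vanishing on a primal
ideal lies in $\overline{\cF(\cB)}$ \cite{AB}. (The map from $\cP(\cB)$ to the
spectrum of $\cB$ is open. Hence finitely many pure states vanishing on $\cJ$
can be approximated by vector states of one irreducible representation.)
\end{itemize}

The argument of \cite{BGtH} builds perturbations by the Douglas lemma
\cite{Douglas}, with an error that depends on the multiplicities. The following
substitute is free of dimension. It is a one-sided variant of an inequality of
Bures \cite{Bures}, and we give a direct proof.

\begin{proposition}\label{P:Douglas}
Let $\Ga\mapsto\Ga_S$ and $\Ga\mapsto\Ga_R$ be faithful normal unital
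representations of a von Neumann algebra $\cN$ on $\cH_S$ and $\cH_R$. Put
\[
\cT=\{T\in\cL(\cH_R,\cH_S)\colon T\Ga_R=\Ga_ST\text{ for all }\Ga\in\cN\},
\]
and assume that no nonzero vector is annihilated by all of $\cT$. For
$u\in\cH_S$ and $y\in\cH_R$ let $d$ be the distance from $u$ to
$C=\{Ty\colon T\in\cT,\ \|T\|\le1\}$. Then
\begin{equation}\label{Douglas}
d^2\le\max_{\Ga\in\cN,\ 0\preceq\Ga\preceq I}
\bigl(\inn{\Ga_Su}{u}-\inn{\Ga_Ry}{y}\bigr)\le2d\|u\|.
\end{equation}
\end{proposition}

\begin{proof}
The set $C$ is convex and weakly compact. Let $v=Ty$ be its point nearest to
$u$, and put $e=u-v$ and $w=(I-T^*T)^{1/2}y$. Since $T^*T$ commutes with every
$\Ga_R$,
\begin{equation}\label{split}
\inn{\Ga_Ry}{y}=\inn{\Ga_Sv}{v}+\inn{\Ga_Rw}{w}.
\end{equation}
For $0\preceq\Ga\preceq I$ this is at least $\inn{\Ga_Su}{u}-2\|u\|\|e\|$,
which proves the second inequality.

For the first, we may assume $e\ne0$. The choice of $v$ gives
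\begin{equation}\label{nearest}
\re\inn{z}{e}\le\re\inn{v}{e}\qquad(z\in C).
\end{equation}
Let $\cB$ be the commutant of $\{\Ga_S\colon\Ga\in\cN\}$. We may take $z=bv$
for any contraction $b\in\cB$. Hence the functional $b\mapsto\inn{bv}{e}$ has
norm equal to its value at $I$, and so is positive. It follows that
$g(b)=\inn{bu}{e}$ is positive and that $g(b^*b)\ge\|be\|^2$.

Let $(\pi,\xi)$ be the GNS representation of $g$. Then $J\pi(b)\xi=be$ defines
a contraction with $J\pi(b)=bJ$. Also $J^*u=\xi$, because
$\inn{u}{be}=g(b^*)=\inn{\xi}{\pi(b)\xi}$. The operator $JJ^*$ commutes with
$\cB$, so $JJ^*=\Ga_S$ for some $0\preceq\Ga\preceq I$ in $\cN$. It vanishes on
$(\cB e)^\perp$ and satisfies $\Ga_Su=e$. Thus $v=(I-\Ga_S)u$ and
\[
\inn{\Ga_Su}{u}-\inn{\Ga_Sv}{v}=\inn{\Ga_S^2(2I-\Ga_S)u}{u}\ge\|e\|^2=d^2.
\]

By \eqref{split}, it remains to show that $\Ga_Rw=0$. For any contraction
$T'\in\cT$ and real $t$, the operator $(\cos t)T+(\sin t)T'(I-T^*T)^{1/2}$ is a
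contraction in $\cT$. Apply it to $y$ and differentiate \eqref{nearest} at
$t=0$. This gives $\re\inn{T'w}{e}=0$. As $\cB\cT\subset\cT$, we get
$\cT w\perp\cB e$. Therefore $T'\Ga_Rw=\Ga_ST'w=0$ for all $T'\in\cT$, and so
$\Ga_Rw=0$.
\end{proof}

\section{The graph formalism}\label{S:graph}

\subsection{The uncertainty structure: general case}\label{S:general}

We use the A-graphs of \cite[Section 3]{BGtH}, with no finiteness assumptions.
An \emph{A-graph} is a family of complete bipartite graphs, indexed by $p$.
Component $p$ has nonempty sets $S_p$ and $R_p$ of source and range vertices,
and carries a $C^*$-algebra $\cA_p\subset\cL(\cH_p)$ containing the identity
operator. Put
\[
\cH_S=\bigoplus_p\ell^2(S_p)\otimes\cH_p,\qquad
\cH_R=\bigoplus_p\ell^2(R_p)\otimes\cH_p.
\]
The structure $\bDe$ consists of the bounded operators
$\bigoplus_pW_p\colon\cH_R\to\cH_S$ in which $W_p$ is an $S_p\times R_p$ matrix
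with entries in $\cA_p$.

Let $\cN$ be the von Neumann algebra of bounded families $\Ga=(\Ga_p)$ with
$\Ga_p\in\cA_p'$. Write $\Ga_S$ and $\Ga_R$ for $\bigoplus_pI\otimes\Ga_p$
acting on $\cH_S$ and $\cH_R$. For $M\in\cL(\cH_S,\cH_R)$ define $\mu(M)$ by
\eqref{mu}, and put
\[
\hmu(M)=\inf\{\|\Ga_RM\Ga_S^{-1}\|\colon\Ga\text{ invertible in }\cN\}.
\]
For finite graphs these agree with the definitions in \cite{BGtH}, by
Proposition 3.1 there.

For $k=1,2,\dots,\infty$ let $\bDe^{(k)}$ be the space of bounded $k\times k$
matrices with entries in $\bDe$, and let $M^{(k)}$ be the direct sum of $k$
copies of $M$. The \emph{enhanced structured singular value} is
\[
\tmu(M)=\sup\{r(\De M^{(\infty)})\colon\De\in\bDe^{(\infty)},\ \|\De\|\le1\}.
\]
We also need the quantity
\[
c(M)=\inf\{\|h-\De M^{(k)}h\|\colon k<\infty,\ \De\in\bDe^{(k)},\
\|\De\|\le1,\ \|h\|=1\}.
\]

\subsection{Uncertainty with entries in a fixed algebra}\label{S:fixed}

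A \emph{finite structure} $\bG$ is a finite nonempty list of triples
$(n_p,m_p,d_p)$ of positive integers. Block $p$ has size $n_p\times m_p$ and
multiplicity $d_p$. Put
\[
\cH_S^\circ=\bigoplus_p\BC^{n_p}\otimes\BC^{d_p},\qquad
\cH_R^\circ=\bigoplus_p\BC^{m_p}\otimes\BC^{d_p},\qquad N=\dim\cH_S^\circ.
\]
Given a $C^*$-algebra $\cA\subset\cL(\cK)$ containing $I_\cK$, take
$|S_p|=n_p$, $|R_p|=m_p$ and $\cA_p=\cA\otimes I_{d_p}$. The resulting
structure is
\[
\bDe(\cA)=\Bigl\{\bigoplus_pW_p\otimes I_{d_p}\colon
W_p\in\cA^{n_p\times m_p}\Bigr\},
\]
and the scalings are $\Ga_p\in\cA'\otimes\BM_{d_p}$. We write $\mu_\cA$ and
$\hmu_\cA$ for the corresponding quantities. The \emph{constant} scalings are
those in $\cN_0=\bigoplus_p\BM_{d_p}$. The \emph{central} ones have their
entries in the center of $\cA$. A \emph{plant over} an algebra
$\cB\subset\cL(\cK)$ is an element of $\cB\otimes\cL(\cH_S^\circ,\cH_R^\circ)$.

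We divide the finite structures into three classes:
\begin{itemize}
\item[(A)] at most three blocks, all with $d_p=1$;
\item[(B)] one block with $n_p=m_p=1$ and $d_p\ge2$, and at most one further
block, which has multiplicity one;
\item[(C)] all others.
\end{itemize}

\subsection{Main Results}\label{S:results}

\begin{theorem}\label{T:ampl}
For any A-graph and any $M\in\cL(\cH_S,\cH_R)$, the following are equivalent:
\begin{enumerate}
\item $I-\De M^{(\infty)}$ is invertible for every contraction
$\De\in\bDe^{(\infty)}$;
\item $c(M)>0$;
\item $\hmu(M)<1$.
\end{enumerate}
Consequently $\tmu(M)=\hmu(M)$.
\end{theorem}

The next two theorems say when the ampliation can be omitted.

\begin{theorem}\label{T:main}
Let $\bG$ be a finite structure and $\cA\subset\cL(\cK)$ a $C^*$-algebra
containing $I_\cK$. Then $\mu_\cA(M)=\hmu_\cA(M)$ for all plants $M$ over $\cA$
if and only if one of the following holds:
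\begin{enumerate}
\item $\bG$ is of class {\rm(A)};
\item $\bG$ is of class {\rm(B)} and $\cI(\cA)$ is commutative;
\item $\bG$ is of class {\rm(C)} and $\cI(\cA)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:McDuff}
Let $\bG$ be a finite structure and $\cA$ a ${\rm II}_1$ factor with separable
predual, acting on $L^2(\cA)$. Then $\mu_\cA(M)=\hmu_\cA(M)$ for all plants $M$
over $C^*(\cA,\cA')$ if and only if $\cA$ is McDuff.
\end{theorem}

Formula \eqref{McDuffformula} is the case of the single block $(1,1,1)$.

\begin{remark}\label{R:reduce}
The identity $\Ga_S(\De M)\Ga_S^{-1}=\De(\Ga_RM\Ga_S^{-1})$ and its ampliations
give $\mu\le\tmu\le\hmu$. All three quantities are homogeneous in $M$. To prove
$\mu=\hmu$ on a linear space of plants, it therefore suffices to show that
$\hmu(M)\ge1$ implies $\mu(M)\ge1$. The same applies to $\tmu$.
\end{remark}

\section{The enhanced structured singular value: a convexity argument without
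finiteness assumptions}\label{S:ampl}

Proposition \ref{P:Douglas} applies to the algebra $\cN$ of any A-graph, since
$\bDe\subset\cT$ and every component has a source vertex. Moreover, \emph{the
distance $d$ is unchanged if only contractions in $\bDe$ are used.}

To see this, consider the finitely supported matrices on $\cH_S\oplus\cH_R$,
indexed by the vertices, that are block diagonal in $p$ and have entries in
$\cA_p$. They form a nondegenerate $*$-algebra with commutant
$\{\Ga_S\oplus\Ga_R\colon\Ga\in\cN\}$. Thus $\cT$ is a corner of its
bicommutant. By the Kaplansky density theorem, the unit ball of $\bDe$ is
strongly dense in that of $\cT$. The same holds for $\bDe^{(k)}$, which is
obtained by repeating every vertex $k$ times.

\begin{proof}[Proof of Theorem \ref{T:ampl}]
Remark \ref{R:reduce} gives (3) $\Rightarrow$ (1).

Suppose $c(M)=0$. Choose contractions $\De_j\in\bDe^{(k_j)}$ and unit vectors
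$h_j$ with $\|h_j-\De_jM^{(k_j)}h_j\|\to0$. Then $\De=\bigoplus_j\De_j$ is a
contraction in $\bDe^{(\infty)}$, and $I-\De M^{(\infty)}$ is not bounded
below. This proves (1) $\Rightarrow$ (2).

Now suppose $c=c(M)>0$. Let $\rho=\sum_{i=1}^kh_ih_i^*$ be a positive
finite-rank operator on $\cH_S$ of trace one. Apply \eqref{Douglas} to
$\bDe^{(k)}$, with $u=(h_i)$ and $y=M^{(k)}u$. We obtain
\[
\max_{0\preceq\Ga\preceq I}\tr\bigl(\rho\,(\Ga_S-M^*\Ga_RM)\bigr)\ge c^2.
\]
The trace is affine in $\rho$, and affine and weak-$*$ continuous in $\Ga$.
Both variables range over convex sets, and the set of $\Ga$ is weak-$*$
compact. The minimax theorem \cite{Fan} provides one $\Ga$ that works for all
$\rho$. Thus
\begin{equation}\label{Stein}
0\preceq\Ga\preceq I,\qquad\Ga_S-M^*\Ga_RM\succeq c^2I.
\end{equation}
Hence $\Ga\succeq c^2I$ and $M^*\Ga_RM\preceq(1-c^2)\Ga_S$. Scaling by
$\Ga^{1/2}$ gives $\hmu(M)^2\le1-c^2$, which is (3). The equality $\tmu=\hmu$
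follows by Remark \ref{R:reduce}.
\end{proof}

\begin{remark}
With $\cA_p=\BC I_{\cH_p}$, Theorem \ref{T:ampl} is the Main Result of
\cite{BGtH} for arbitrary graphs and multiplicities. The contrary assertion in
\cite[Remark 4.5]{BGtH} is therefore incorrect. It was based on a supposed
failure of the strict Bounded Real Lemma for infinite-dimensional state spaces.
That lemma does hold there, as the same authors later showed in the
one-variable setting \cite{BGtH2}.
\end{remark}

\section{Plants over the uncertainty algebra: pure states versus factorial
states}\label{S:main}

Fix a finite structure $\bG$ and a plant $M$ over $\cA$. The first lemma plays
the role of \cite[Lemma 4.3]{BGtH}. There, shift invariance allows a sequence
of nearly destabilizing perturbations to be assembled into one. No such
construction is available in a general $C^*$-algebra, so we instead create an
invariant subspace of bounded dimension.

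\begin{lemma}\label{L:uniform}
Suppose $\mu=\mu_\cA(M)<1$. For every contraction $\De\in\bDe(\cA)$, every
irreducible $\pi$ and every unit vector $h\in\cK_\pi\otimes\cH_S^\circ$,
\[
\|h-\pi(\De M)h\|\ge\Bigl(\frac{1-\mu}{1+\|M\|}\Bigr)^{N^2}.
\]
\end{lemma}

\begin{proof}
Let $E\subset\cK_\pi$ be the span of the $N$ coordinates of $h$, with
orthogonal projection $P$. Choose a finite-dimensional $F$ such that
$\pi(M)(E\otimes\cH_S^\circ)\subset F\otimes\cH_R^\circ$. Let $T$ be the
compression of $\pi(\De M)$ to $E\otimes\cH_S^\circ$, a space of dimension
$q\le N^2$.

For $\eta>0$, apply (F2) to each block. This gives $\De'\in\bDe(\cA)$ with
$\|\De'\|\le1+\eta$ and $\pi(\De')=(P\otimes I)\pi(\De)$ on
$F\otimes\cH_R^\circ$. Then $E\otimes\cH_S^\circ$ is invariant for
$\pi(\De'M)$, and the restriction is $T$. The eigenvalues of $T$ thus lie in
the spectrum of $\De'M$. Letting $\eta\to0$ gives $r(T)\le\mu$. Comparing the
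eigenvalues and the singular values of $I-T$, we find
\[
(1-\mu)^q\le|\det(I-T)|\le\|h-Th\|\,(1+\|M\|)^{q-1}.
\]
Since $\|h-Th\|\le\|h-\pi(\De M)h\|$, the lemma follows.
\end{proof}

Let $\cP$ and $\cF$ be the sets of states from Section \ref{S:prelim} for the
algebra $\cA\otimes\cL(\cH_S^\circ)=\BM_N(\cA)$. Define the \emph{defect} of a
state $\omega$ of this algebra by
\[
\delta(\omega)=\max\{\omega(\Ga_S-M^*\Ga_RM)\colon\Ga\in\cN_0,\
0\preceq\Ga\preceq I\}\ge0.
\]
It is weak-$*$ continuous, because $\cN_0$ is finite-dimensional.

\begin{lemma}\label{L:states}
We have
\[
\mu_\cA(M)<1\iff\inf_\cP\delta>0,\qquad\qquad
\hmu_\cA(M)<1\iff\inf_\cF\delta>0.
\]
In particular $\hmu_\cA(M)$ does not depend on how $\cA$ is faithfully
represented.
\end{lemma}

\begin{proof}
The states in $\cF$ are the states $\omega_h(b)=\inn{\pi(b)^{(k)}h}{h}$, where
$\pi$ is irreducible, $k<\infty$, and
$h\in\BC^k\otimes\cK_\pi\otimes\cH_S^\circ$ is a unit vector. Those with $k=1$
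make up $\cP$. Let $d(h)$ be the infimum of $\|h-\pi(\De M^{(k)})h\|$ over
contractions $\De\in\bDe(\cA)^{(k)}$.

Strict contractions over $\pi(\cA)$ lift to contractions over $\cA$, and all
scalings for $\pi(\cA)$ are constant. Hence \eqref{Douglas}, applied as in
Section \ref{S:ampl}, gives
\[
d(h)^2\le\delta(\omega_h)\le2d(h).
\]
By (F1), $c(M)$ is the infimum of all the numbers $d(h)$. The second
equivalence now follows from Theorem \ref{T:ampl}.

If $\mu_\cA(M)<1$, Lemma \ref{L:uniform} bounds $d(h)$ away from zero for
$k=1$. Suppose $\mu_\cA(M)\ge1$, and let $0<\epsilon<1$. Multiplying a suitable
contraction by a scalar, we find a contraction $\De\in\bDe(\cA)$ such that
$1-\epsilon$ is a spectral value of $\De M$ of maximal modulus. By (F1) it is
an eigenvalue in some irreducible representation. A unit eigenvector $h$ has
$d(h)\le\epsilon$.
\end{proof}

We next record the counterexamples for $\cA=\BC$, in a form that will be used
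again in Section \ref{S:McDuff}. The rank-two construction follows the pattern
of the classical examples in \cite{PD}.

\begin{lemma}\label{L:example}
If $\bG$ is of class {\rm(C)}, there are isometries
$U\colon\BC^2\to\cH_S^\circ$ and $V\colon\BC^2\to\cH_R^\circ$ such that
\begin{equation}\label{traceless}
\{U^*\Ga_SU-V^*\Ga_RV\colon\Ga\in\cN_0\}=\{Q\in\BM_2\colon\tr Q=0\}.
\end{equation}
The plant $M^\circ=VU^*$ satisfies $\mu_\BC(M^\circ)<1=\hmu_\BC(M^\circ)$, and
the state $\omega_0(b)=\frac12\tr(U^*bU)$ has defect zero.
\end{lemma}

\begin{proof}
Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, and write
$Q(\Ga)=U^*\Ga_SU-V^*\Ga_RV$. At least one of the following cases occurs. In
each, coordinates that are not mentioned are set to zero.

\emph{There are at least four blocks.} Let
$t_1,\dots,t_4\in{\mathbb R}^3$ be the vertices of a regular tetrahedron
inscribed in the unit sphere. Choose unit vectors with
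$u_pu_p^*=\frac12(I+t_p\cdot\sigma)$ and $v_pv_p^*=\frac12(I-t_p\cdot\sigma)$.
Using one coordinate in each of four blocks, put $Ux=2^{-1/2}(u_p^*x)_p$ and
$Vx=2^{-1/2}(v_p^*x)_p$. The range of $Q$ is spanned by the matrices
$t_p\cdot\sigma$.

\emph{Two blocks are repeated, or there are at least three blocks and one is
repeated.} Put $Ux=2^{-1/2}(x,x)$ and $Vx=2^{-1/2}(\sigma_3x,\sigma_1x)$. The
first copy of $\BC^2$ lies in the multiplicity space of a repeated block. The
second lies in that of another repeated block, or is split between two other
blocks. All values of $Q$ are traceless. The first copy contributes $\sigma_1$
and $\sigma_2$ to the range, and the second contributes $\sigma_3$.

\emph{Some block has $d_p\ge2$ and $n_pm_p\ge2$.} Interchanging $U$ and $V$ if
necessary, assume $n_p\ge2$. In this block put
$Ux=2^{-1/2}(e_1\otimes\sigma_1x+e_2\otimes\sigma_3x)$ and $Vx=e_1\otimes x$.
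Then $Q$ depends only on a $2\times2$ corner of $\Ga_p$, and sends
$I,\sigma_1,\sigma_2,\sigma_3$ to $0,-\sigma_1,-2\sigma_2,-\sigma_3$.

This proves \eqref{traceless}, from which $\delta(\omega_0)=0$. As
$\|M^\circ\|=1$, Lemma \ref{L:states} gives $\hmu_\BC(M^\circ)=1$. If also
$\mu_\BC(M^\circ)=1$, then by compactness the state of some unit vector $h$ has
defect zero. Taking $\Ga=I$ shows that $h=Ux$ for a unit vector $x$. Taking
$\Ga$ and $I-\Ga$ then shows that $\inn{Q(\Ga)x}{x}=0$ for all $\Ga$. This is
false when $Q(\Ga)=xx^*-\frac12I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
\textbf{Sufficiency.} By Remark \ref{R:reduce} and Lemma \ref{L:states}, we
assume that $\inf_\cF\delta=0$ and must show that $\mu_\cA(M)\ge1$, or
equivalently that $\inf_\cP\delta=0$. In case (3) this follows from (F3), (F4)
and the continuity of $\delta$.

In case (1), let $K\le3$ be the number of blocks. Then $\delta(\omega)$ depends
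only on the values of $\omega$ at $K$ selfadjoint elements. The joint numerical
range of $K\le3$ selfadjoint operators on a complex Hilbert space of dimension
at least $K$ is convex, by the Toeplitz--Hausdorff theorem and \cite{AP}. Since
$N\ge K$, every state in $\cF$ has the same defect as some pure state.

In case (2), an irreducible representation that does not vanish on $\cI(\cA)$
remains irreducible on that ideal, so it is a character. The other irreducible
representations factor through the antiliminal algebra $\cA/\cI(\cA)$. By (F4),
$\cF\subset\overline\cP\cup\cF_1$, where $\cF_1$ is the compact set of states
$\omega\circ\chi$, with $\chi$ a character of $\cA$ and $\omega$ a state of
$\BM_N$. So either $\inf_\cP\delta=0$, or some $\omega\circ\chi$ has defect
zero. In the latter event $\hmu_\BC(\chi(M))\ge1$. For class (B) the equality
$\mu_\BC=\hmu_\BC$ is classical \cite{PD}; a rectangular block can be made
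square by padding the plant with zeros. Hence
$\mu_\cA(M)\ge\mu_\BC(\chi(M))\ge1$.

\smallskip
\textbf{Necessity.} Put $l=1$ if $\bG$ is of class (C) and $\cI(\cA)\ne0$. Put
$l=2$ if $\bG$ is of class (B) and $\cI(\cA)$ is not commutative. We first
construct a linear map $\varphi\colon\BM_l\to\cA$ with the following property.
For each irreducible $\pi$, either $\pi\circ\varphi=0$ or
\begin{equation}\label{corner}
\pi(\varphi(b))=t\,JbJ^*\qquad(b\in\BM_l),
\end{equation}
where $0<t\le1$ and $J\colon\BC^l\to\cK_\pi$ is an isometry; moreover $t=1$ for
some $\pi$.

For $l=1$ let $\varphi(1)$ be the element $a$ of (F3). For $l=2$, choose $a$ as
in (F3) inside the ideal generated by the commutators of $\cI(\cA)$. Characters
vanish on this ideal, so an irreducible $\pi_0$ with $\pi_0(a)\ne0$ has
dimension at least two. Functional calculus gives positive $f,g\in\cA$ with
$gf=0$ and $\pi_0(f),\pi_0(g)\ne0$. By irreducibility, $x=fbab'g$ is nonzero
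for suitable $b,b'\in\cA$, and we normalize it to have norm one. Then $x^2=0$,
and $x$ has rank at most one in every irreducible representation. So $\pi(x)$
is zero or equals $t\eta\xi^*$ with $\xi,\eta$ orthonormal. The map sending
$e_{11},e_{21},e_{12},e_{22}$ to $|x|,x,x^*,|x^*|$ has the required property.

In both cases the structure $(ln_p,lm_p,d_p)$ is of class (C). Let
$M^\circ\in\BM_l\otimes\cL(\cH_S^\circ,\cH_R^\circ)$ be the plant that Lemma
\ref{L:example} provides for it, and put
$M=(\varphi\otimes\mathrm{id})(M^\circ)$. Write $J$ also for $J\otimes I$. For
a contraction $\De\in\bDe(\cA)$ and $\pi$ as in \eqref{corner},
\[
r(\pi(\De M))=t\,r\bigl(J^*\pi(\De)J\,M^\circ\bigr)\le\mu_\BC(M^\circ),
\]
because $J^*\pi(\De)J$ is a contraction in $\bDe(\BM_l)$. By (F1),
$\mu_\cA(M)\le\mu_\BC(M^\circ)<1$. On the other hand, when $t=1$ the state
$b\mapsto\omega_0(J^*\pi(b)J)$ lies in $\cF$ and has defect zero. Thus
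$\hmu_\cA(M)\ge1$.
\end{proof}

In applications one wants central scalings, which are the analogue of
frequency-dependent ones, or even constant scalings. A \emph{Glimm ideal} of
$\cA$ is an ideal generated by a maximal ideal of the center. The criterion
below is the one found for the central Haagerup norm of elementary operators in
\cite{AST}.

\begin{proposition}\label{P:central}
Central scalings suffice to compute $\hmu_\cA(M)$, for all finite structures
and all plants over $\cA$, if and only if every Glimm ideal is primal. Constant
scalings suffice if and only if $\cA$ is prime.
\end{proposition}

\begin{proof}
Suppose $\hmu_\cA(M)<1$, so that $\epsilon=\inf_\cF\delta>0$. If $\cJ$ is a
proper primal ideal, (F5) gives $\delta\ge\epsilon$ on all states of
$\BM_N(\cA/\cJ)$. By the minimax theorem there is a constant
$0\preceq\Ga\preceq I$ with $\Ga_S-M^*\Ga_RM\succeq\epsilon I$ modulo $\cJ$. If
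$\cA$ is prime we take $\cJ=0$ and conclude as after \eqref{Stein}.

Suppose all Glimm ideals are primal. The norm modulo a Glimm ideal is upper
semicontinuous on the maximal ideal space of the center. Apply this to the
positive part of $\epsilon I-\Ga_S+M^*\Ga_RM$. The inequality then persists on
a neighborhood, with $\epsilon/2$ in place of $\epsilon$. A partition of unity
gives a central $0\preceq\Ga\preceq I$ with
$\Ga_S-M^*\Ga_RM\succeq\frac\epsilon2I$ modulo every Glimm ideal. Each
irreducible representation vanishes on a Glimm ideal, so this inequality holds
in $\BM_N(\cA)$.

Conversely, suppose $\cJ$ is not primal. Choose ideals $\cJ_1,\dots,\cJ_K$ with
zero intersection, and elements $a_p\in\cJ_p\setminus\cJ$. Take $K$ blocks
$(1,1,1)$ and $M=\sum_pa_p\otimes e_{p+1,p}$, with indices modulo $K$. Then
$(\De M^{(k)})^K=0$ for all $k<\infty$ and $\De\in\bDe(\cA)^{(k)}$. Hence
$c(tM)>0$ for all $t>0$, and $\hmu_\cA(M)=0$. But any scaling whose entries are
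scalar modulo $\cJ$ satisfies
\[
\|\Ga_RM\Ga_S^{-1}\|^K\ge\prod_p\|a_p+\cJ\|>0.
\]
Apply this with $\cJ$ a Glimm ideal, or with $\cJ=0$.
\end{proof}

\begin{corollary}\label{C:group}
Let $\Lambda$ be a finitely generated group, let $\cA$ be the algebra of
bounded operators on $\ell^2(\Lambda)$ commuting with right translations, and
let $\bG$ be a finite structure of class {\rm(C)}. Then $\mu_\cA=\hmu_\cA$ for
all plants over $\cA$ if and only if $\Lambda$ is not virtually abelian. In
that case equality holds for every finite structure, and central scalings
suffice.
\end{corollary}

\begin{proof}
Passing to a spectral projection in (F3) shows that a von Neumann algebra is
antiliminal exactly when it has no nonzero abelian projection. Its Glimm ideals
are primitive \cite{Halpern}, hence primal.

If $\Lambda$ is virtually abelian, $\cA$ is of type I. Otherwise the subgroup
$\Lambda_f$ of elements with finite conjugacy class has infinite index. Indeed,
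if the index were finite, $\Lambda_f$ would be finitely generated, and its
center would have finite index in $\Lambda$. When $\Lambda_f$ has infinite
index, $\cA$ is of type ${\rm II}_1$ \cite{Kaniuth}. Now apply Theorem
\ref{T:main} and Proposition \ref{P:central}.
\end{proof}

\begin{remark}\label{R:simple}
A simple infinite-dimensional unital $C^*$-algebra is prime and antiliminal.
For plants over it, constant scalings therefore give $\mu_\cA$ exactly, for
every finite structure. This applies to the irrational rotation algebras, which
model quasi-periodic systems on $\ell^2({\mathbb Z})$. For one repeated scalar
block and $M=[b_ia_j]$, it yields a formula for elementary operators on any
such algebra:
\[
\sup_{\|x\|\le1}r\Bigl(\sum_{i=1}^da_ixb_i\Bigr)
=\inf_{\Ga\in GL_d(\BC)}\bigl\|\Ga\,[b_ia_j]_{i,j=1}^d\,\Ga^{-1}\bigr\|.
\]
The Calkin algebra is another example. Since the norm of a shift-invariant
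operator equals its essential norm, this case recovers the equality in
\cite[Theorem 5.1]{BGtH}. By contrast, $\cI(\cL(\ell^2))$ is the ideal of
compact operators. For arbitrary time-varying plants, scaling is thus exact
only in class (A).
\end{remark}

\begin{remark}\label{R:rankone}
Some relation between plant and algebra is needed. Let $\bG$ be of class (C),
let $\xi\in\cK$ be a unit vector, and put $M=\xi\xi^*\otimes M^\circ$. For any
$\cA$, compressing $\De$ to $\BC\xi$ gives $\mu_\cA(M)=\mu_\BC(M^\circ)<1$.
Also $c(M)\le c(M^\circ)=0$, so $\hmu_\cA(M)=1$.
\end{remark}

\begin{remark}\label{R:exact}
Unlike Theorem \ref{T:ampl}, Theorem \ref{T:main} does need finite
multiplicities. With infinite multiplicities there is a gap for every exact
$C^*$-algebra $\cA$, for instance an irrational rotation algebra.

By \cite{HT} there are unitaries $U_1^{(j)},\dots,U_5^{(j)}\in\BM_j$ that
define an embedding of the reduced $C^*$-algebra of the free group on
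$g_1,\dots,g_5$ into $\prod_j\BM_j/\bigoplus_j\BM_j$. Let $\lambda$ be the
regular representation of this group. For contractions $Z_p\in\cA$, exactness
and the inequality of \cite{HP} give
\[
\limsup_j\Bigl\|\sum_pZ_p\otimes U_p^{(j)}\Bigr\|
=\Bigl\|\sum_pZ_p\otimes\lambda(g_p)\Bigr\|\le2\sqrt5.
\]
Let $L_j$ be the nilpotent shift on $\BC^j$, and put
$A_p=\bigoplus_jL_j\otimes U_p^{(j)}$. Take five scalar blocks of infinite
multiplicity, and the plant each of whose five rows is
$I_\cK\otimes[A_1\ \cdots\ A_5]$. Then $r(\De M)=r(\sum_pZ_p\otimes A_p)$. Each
direct summand of this operator is nilpotent, so finitely many can be
discarded, and $\mu(M)\le2\sqrt5$. After ampliation we may take
$Z_p=\bigoplus_j\overline{U_p^{(j)}}$. Each matrix
$\sum_p\overline{U_p^{(j)}}\otimes U_p^{(j)}$ has eigenvalue $5$, and
$\|L_j^n\|=1$ for $j>n$. Hence $\hmu(M)\ge5>2\sqrt5$.
\end{remark}

\section{Plants involving the commutant: the McDuff property}\label{S:McDuff}

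Let $\cA$ be a ${\rm II}_1$ factor with separable predual and trace $\tau$. It
acts on $L^2(\cA)$ by left multiplication, and $\cA'$ consists of the right
multiplications. We use the Powers--St{\o}rmer inequality
\[
\bigl\||x|-|y|\bigr\|_2^2\le\|x^*x-y^*y\|_1\qquad(x,y\in\cA);
\]
see \cite{Connes}. We also use the following half of Marrakchi's local
characterization of McDuff factors. What matters is that no bound on the
operator norm of $x$ is required.

\begin{theorem}[Marrakchi \cite{Mar}]\label{T:Mar}
If $\cA$ is not McDuff, there are $w_1,\dots,w_n\in\cA$ and $\kappa>0$ such
that
\[
\bigl\||x|-|x^*|\bigr\|_2^2\le\kappa\|x\|_2\max_i\|w_ix-xw_i\|_2
\qquad(x\in\cA).
\]
\end{theorem}

Since $\cA$ is spanned by its unitaries, the $w_i$ may be taken unitary.

\begin{proof}[Proof of Theorem \ref{T:McDuff}]
\textbf{Sufficiency.} Let $\cA$ be McDuff, and let $M$ be a plant over
$C^*(\cA,\cA')$ with $\hmu_\cA(M)\ge1$. By Theorem \ref{T:ampl}, $c(M)=0$. We
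construct a contraction $\De\in\bDe(\cA)$ such that $I-\De M$ is not
invertible. Elements of $\cA$ act coordinatewise on $\cH_S$ and $\cH_R$.

\emph{Step 1. For any $\epsilon,t>0$ there are a projection $e\in\cA$ with
$\tau(e)\le t$, a contraction $\De=e\De e\in\bDe(\cA)$ and a unit vector $g=eg$
such that}
\begin{equation}\label{step1}
\|g-\De Mg\|<\epsilon,\qquad\|(1-e)Mg\|<\epsilon.
\end{equation}

We use the familiar device of absorbing an ampliation into asymptotically
central matrix units. Choose a contraction $D=[D_{ij}]\in\bDe(\cA)^{(k)}$ and a
unit vector $h$ with $\|h-DM^{(k)}h\|<\epsilon$. Fix an integer
$l\ge\max(k,k/t)$. As $\cA$ is McDuff, we can write
\[
\cA=\cA_0\,\overline\otimes\,\BM_l\,\overline\otimes\,\BM_l\,
\overline\otimes\cdots.
\]
Let $e_{ij}^n$ be the matrix units of the $n$-th copy of $\BM_l$. By Kaplansky
density we may assume that the entries of $D$ involve only finitely many tensor
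factors. For large $n$ put
\[
e^n=\sum_{i\le k}e_{ii}^n,\qquad\De^n=\sum_{i,j\le k}e_{ij}^nD_{ij},\qquad
J_n(\xi_1,\dots,\xi_k)=\sqrt l\sum_{i\le k}e_{i1}^n\xi_i.
\]
Then $\tau(e^n)=k/l\le t$, and $\De^n=e^n\De^ne^n$ is a contraction in
$\bDe(\cA)$. Also $e^nJ_n=J_n$ and $\De^nJ_n=J_nD$.

We have $\|J_n\|\le\sqrt l$. If $\xi$ involves only finitely many tensor
factors, then $\|J_n\xi\|=\|\xi\|$ for large $n$. Hence
$\|J_n\xi\|\to\|\xi\|$ for all $\xi$. The operators $T$ with
$Te_{i1}^n-e_{i1}^nT\to0$ strongly form a norm-closed algebra containing $\cA$
and $\cA'$, and hence the entries of $M$. So $MJ_nh-J_nM^{(k)}h\to0$. Thus
\eqref{step1} holds for $e^n$, $\De^n$ and $g=J_nh/\|J_nh\|$ when $n$ is large.

\emph{Step 2. Assembling the perturbations.} This replaces the construction with
disjoint time intervals in \cite{Shamma,BGtH}. Inductively choose
$e_j,\De_j,g_j$ as in Step 1 with $\epsilon=1/j$. Then choose $t_j>0$ so that
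every projection $q\in\cA$ with $\tau(q)\le t_j$ satisfies $\|qg_j\|<1/j$ and
$\|qMg_j\|<1/j$. At each stage $i\ge2$ require
$\tau(e_i)\le2^{-i}\min_{j<i}t_j$. The projections
\[
p_j=e_j\wedge\Bigl(1-\bigvee_{i>j}e_i\Bigr)
\]
are mutually orthogonal, and $\tau(e_j-p_j)\le\sum_{i>j}\tau(e_i)\le t_j$.
Therefore
\[
\|(1-p_j)g_j\|<1/j,\qquad\|(1-p_j)Mg_j\|<2/j.
\]
The strongly convergent sum $\De=\sum_jp_j\De_jp_j$ is a contraction in
$\bDe(\cA)$, and
\[
g_j-\De Mg_j=(1-p_j)g_j+p_j(g_j-\De_jMg_j)+(p_j\De_j-\De)(1-p_j)Mg_j.
\]
The right side has norm less than $6/j$. So $I-\De M$ is not bounded below, and
$\mu_\cA(M)\ge1$.

\smallskip
\textbf{Necessity.} Suppose $\cA$ is not McDuff. Write
$\cA=\BM_2\otimes\cA_1$. Then $\cA_1$ is not McDuff either, and
\[
L^2(\cA)=\BC^2\otimes\BC^2\otimes L^2(\cA_1),\qquad
C^*(\cA,\cA')=\BM_2\otimes\BM_2\otimes C^*(\cA_1,\cA_1').
\]
The perturbations, scalings and plants for $\bG$ and $\cA$ are exactly those
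for the structure $(2n_p,2m_p,2d_p)$ and $\cA_1$. That structure is of class
(C). We may therefore assume that $\bG$ is of class (C).

Take $U,V,M^\circ$ from Lemma \ref{L:example} and unitaries $w_1,\dots,w_n$
from Theorem \ref{T:Mar}. Define unitaries $T_i\in C^*(\cA,\cA')$ by
$T_i\xi=w_i\xi w_i^*$, and put
\[
a=I-\frac1{4n}\sum_{i=1}^n(I-T_i)^*(I-T_i),\qquad M=a\otimes M^\circ.
\]
Then $0\preceq a\preceq I$, and $a$ fixes the vector $1\in L^2(\cA)$. Hence
$\|M\|=1$ and $c(M)\le c(M^\circ)=0$, so $\hmu_\cA(M)=1$.

Suppose that $\mu_\cA(M)=1$. Spectral values of maximal modulus are approximate
eigenvalues. So there are contractions $\De_j\in\bDe(\cA)$ and unit vectors
$h_j$ with $h_j-\De_jMh_j\to0$. By density we may take the coordinates of $h_j$
in $\cA$. Suppressing identity tensor factors, put
$\xi_j=U^*h_j=(x_j,y_j)\in\cA^2$. Then $\|a\xi_j\|=\|Mh_j\|\to1$. It follows
that
\[
\|\xi_j\|\to1,\qquad h_j-U\xi_j\to0,\qquad\xi_j-a\xi_j\to0,
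\]
and hence $U\xi_j-\De_jV\xi_j\to0$. From $\inn{(I-a)\xi_j}{\xi_j}\to0$ we see
that the commutators of $x_j$ and $y_j$ with each $w_i$ tend to zero in
$L^2(\cA)$. Theorem \ref{T:Mar} gives
\begin{equation}\label{normal}
\bigl\||x_j|-|x_j^*|\bigr\|_2\to0,\qquad\bigl\||y_j|-|y_j^*|\bigr\|_2\to0.
\end{equation}

Now use the second inequality in \eqref{Douglas} with $u=U\xi_j$ and
$y=V\xi_j$, for both $\Ga$ and $I-\Ga$. Since $\|U\xi_j\|=\|V\xi_j\|$, we get
\[
\inn{(U^*\Ga_SU-V^*\Ga_RV)\xi_j}{\xi_j}\to0
\]
uniformly for $0\preceq\Ga\preceq I$, and so uniformly on bounded subsets of
$\cN=\cA'\otimes\cN_0$. By \eqref{traceless}, for every traceless $Q\in\BM_2$,
\[
\sup\{|\inn{(b'\otimes Q)\xi_j}{\xi_j}|\colon b'\in\cA',\ \|b'\|\le1\}\to0.
\]
For $Q=\sigma_3$ and $Q=e_{12}$ this says that
\begin{equation}\label{L1}
\|x_j^*x_j-y_j^*y_j\|_1\to0,\qquad\|x_j^*y_j\|_1\to0.
\end{equation}

Combine the first limit with the Powers--St{\o}rmer inequality and
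\eqref{normal}. We obtain $\||x_j^*|-|y_j^*|\|_2\to0$, while $\|x_j\|_2^2$ and
$\|y_j\|_2^2$ both tend to $\frac12$. By polar decomposition,
\[
\|x_j^*y_j\|_1=\bigl\||x_j^*|\,|y_j^*|\bigr\|_1
\ge\tau\bigl(|x_j^*|\,|y_j^*|\bigr)\to\tfrac12.
\]
This contradicts the second limit in \eqref{L1}. Hence
$\mu_\cA(M)<1=\hmu_\cA(M)$.
\end{proof}

\begin{remark}
Every ${\rm II}_1$ factor is antiliminal, so the gap in Theorem \ref{T:McDuff}
never occurs for a plant over $\cA$ alone. Connes \cite{Connes} proved that
$C^*(\cA,\cA')$ contains the compact operators when $\cA$ lacks property Gamma,
and contains no nonzero compact operator otherwise. Without property Gamma, the
rank-one example of Remark \ref{R:rankone} therefore already gives a gap in
class (C). Theorem \ref{T:McDuff} shows that the gap persists for factors that
have property Gamma but are not McDuff, although no nonzero compact plant is
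available there.
\end{remark}

\end{document}
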